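# ON CHORD POINTS AND THE COMPLEXITY OF SEPARABLE PIECEWISE LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a linear function over many copies of a fixed set $M$, coupled by a convex semialgebraic constraint on $m$ linear forms. For every finite union $M$ of rational polytopes we prove a dichotomy. Suppose there is one $t\in(0,1)$ such that $(1-t)p+tq\in M$ whenever $p$ and $q$ are strict local minimizers of the same linear function on $M$. Then, for every fixed $m$, a global solution can be computed exactly in polynomial time, even in the presence of a duality gap. If there is no such $t$, the problem is NP-hard for some fixed $m$. The hardness result holds for all compact semialgebraic sets defined over the rationals.

*Key words:* Separable problem, Global minimizer, Chord point, Complexity dichotomy.

## 1. Introduction

Let $M\subset\mathbb R^n$ be a fixed nonempty compact set. Our subject is the problem $P_m(M)$,

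$$\min\ \Phi(d)=\sum_{j=1}^N g_j^Td_j \tag{1.1}$$

subject to

$$d_j\in M,\qquad j=1,\dots,N, \tag{1.2}$$

$$\sum_{j=1}^N A_j^Td_j\in\Pi, \tag{1.3}$$

where $g_j\in\mathbb Q^n$ and $A_j\in\mathbb Q^{n\times m}$. The set $\Pi\subset\mathbb R^m$ is closed and convex, and is given by a Boolean combination of densely encoded rational polynomial inequalities. A typical form of (1.3) is

$$\Big\|\sum_{j=1}^N A_j^Td_j+c\Big\|\le\xi,\qquad \xi\ge0, \tag{1.4}$$

with the Euclidean norm. The set $M$ and the number $m$ are fixed, the other data form the input, and time is measured in bit operations.

We call $M$ *polyhedral* if it is a finite union of rational polytopes. It need not be convex or connected. By taking a graph for $M$, one covers separable problems whose terms are linear combinations of finitely many fixed continuous piecewise linear functions.

Such problems are usually attacked by aggregating the constraints with weights. Chen and Yuan (2001) explained how this approach fails for the CDT subproblem. At one weight the aggregated problem has exactly two solutions $p$ and $q$, and the solution path jumps over the feasible region. They asked whether a feasible point of the chord $[p,q]$ is a good approximate solution.

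In general it is not. Minimize $-2u^2-v^2$ subject to $(u\pm a)^2+v^2\le1$, where $0<a<1$. The jump joins the points $(\pm\sqrt{1-a^2},0)$. Feasible points of its chord have value at least $-2(1-a)^2$, while the feasible point $(0,\sqrt{1-a^2})$ has value $-(1-a^2)$. The ratio tends to zero as $a\to1$. We shall see, however, that chord points have another role: for polyhedral blocks they decide whether a global solution can be found efficiently.

For the CDT subproblem itself, Ai and Zhang (2009) characterized strong duality and Bienstock (2016) proved polynomial solvability. Chandrasekaran, Duff, Rodriguez and Shu (2025) derive strong duality in general from continuity and connectedness properties of Lagrangian solutions. For problems with many blocks, the Shapley–Folkman lemma gives bounds on the duality gap and algorithms with errors of that size, see Aubin and Ekeland (1976), Udell and Boyd (2016), and Dubois-Taine and d'Aspremont (2024).

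Less is known about exact solutions. Blocks of constant size can already give NP-hardness, see Karp (1972) and Brand, Koutecký, Lassota and Ordyniak (2021). Diao, Liu and Dai (2017) found polynomially solvable subclasses of a one-constraint problem with semicontinuous variables. The closest classification known to us is that of Bodirsky, Jonsson and von Oertzen (2012). They extend linear programming by semilinear relations, with no bound on the number of constraints, and show that the dividing line is essential convexity. For a fixed number of coupling constraints the line lies elsewhere.

**Definition 1.1.** *The set $M$ has the chord property if there is a $t\in(0,1)$ such that*

$$(1-t)p+tq\in M \tag{1.5}$$

*for every ordered pair $p,q$ of strict local minimizers on $M$ of one and the same linear function.*

The same $t$ must serve for all linear functions. Our main result is the following.

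**Theorem 1.1.** *Let $M$ be polyhedral.*

i) *If $M$ has the chord property, then for every fixed $m$ a deterministic polynomial time algorithm finds an exact global solution of $P_m(M)$, with real algebraic coordinates, or reports infeasibility.*

ii) *Otherwise there is an $m$, depending only on $M$, for which feasibility of $P_m(M)$ is NP-hard, even for (1.4) with $\xi=0$.*

For example, take a maximum norm trust region with a minimal step length, $\delta\le|d_j|\le\Delta$, where $0<\delta<\Delta$ are fixed rationals. The problem is polynomial for every fixed $m$ if $\delta\le\Delta/3$, although this region has $2^N$ components. It is NP-hard for some fixed $m$ if $\delta>\Delta/3$.

Part ii) extends to curved sets (Theorem 6.1). We do not prove part i) for curved sets. The degree of our running time bound depends on $M$ and $m$ and is very large.

The remaining sections are arranged in this way. Section 2 derives properties of chord points, and Section 3 approximates the feasible directions of many blocks by those of a few. Section 4 uses both to relate approximate solutions to exact ones. The algorithm is given in Section 5 and the hardness proof in Section 6. The last section works out some sharp thresholds.

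## 2. Properties of Chord Points

In Sections 2–5, $M$ is polyhedral and satisfies (1.5). We fix a representation of $M$ as a union of polytopes, called its *pieces*. Let $\mathcal V$ be the set of all their vertices, and put $\mathcal D=\mathcal V-\mathcal V$.

A *$\mathcal D$-cone* is a convex cone generated by a subset of $\mathcal D$, and a *$\mathcal D$-space* is a subspace spanned by such a subset. There are finitely many of each. For a $\mathcal D$-cone $K$, the subspace $L(K)=K\cap(-K)$ is a $\mathcal D$-space.

**Definition 2.1.** *Let $L$ be a $\mathcal D$-space. A point $r$ is supported along $L$ if*

$$r\in\operatorname{conv}\big(M\cap(r+L)\big). \tag{2.1}$$

*Let $\mathcal D(r,L)$ consist of those $e\in\mathcal D$ which lie in $L$ or are feasible directions of $M$ at some point of $M\cap(r+L)$. A $\mathcal D$-cone $K$ traps $r$ if $r$ is supported along $L(K)$ and $\mathcal D(r,L(K))\subset K$.*

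A point supported along $L$ is also supported along every larger subspace. The next lemma is the only place where the algorithm uses the chord property.

**Lemma 2.1.** *If $K$ traps both $r$ and $r'$, then $(1-t)r+tr'$ is supported along $L(K)$, and $r-r'\in\mathcal D+L(K)$.*

*Proof.* Put $L=L(K)$, and choose a linear function $a$ which vanishes on $L$ and is positive on $K\setminus L$. Almost every linear function $\psi$ has unique minimizers $p$ and $p'$ on the compact sets $M\cap(r+L)$ and $M\cap(r'+L)$. We claim that, for large $\lambda$, both are strict local minimizers of $\psi+\lambda a$ on $M$.

Take a piece containing $p$, and write $p=\sum\mu_iu_i$ as a convex combination of its vertices with $\mu_i>0$. For any vertex $u$ of this piece, $u-p=\sum\mu_i(u-u_i)$, and each $u-u_i$ is a feasible direction at $p$. It therefore suffices to show that $(\psi+\lambda a)(e)>0$ for every nonzero $e\in\mathcal D$ which is feasible at $p$.

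Such an $e$ lies in $K$. If $e\notin L$, then $a(e)>0$. If $e\in L$, then $a(e)=0$, and $\psi(e)>0$ by the uniqueness of $p$. This proves the claim for $p$, and the proof for $p'$ is the same.

Strict local minimizers belong to $\mathcal V$, so $r-r'\in\mathcal D+L$. Let $r''=(1-t)r+tr'$. By (1.5), the point $(1-t)p+tp'$ lies in $M\cap(r''+L)$. By (2.1), its $\psi$-value is at most $\psi(r'')$. This holds for a dense set of $\psi$, so $r''$ cannot be strictly separated from $M\cap(r''+L)$. ∎

We now fix three constants which depend only on $M$ and $t$.

First, the distances from elements of $\mathcal D$ to $\mathcal D$-spaces take finitely many values. Choose $h\ge1$ so that $(1-t)^h\operatorname{diam}M$ is smaller than every positive one. The second assertion of Lemma 2.1 then gives

$$K\text{ traps }r\text{ and }r',\quad r-r'=(1-t)^he,\quad e\in\mathcal D\quad\Longrightarrow\quad e\in L(K). \tag{2.2}$$

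Second, put $\mathcal U_0=\mathcal V$ and $\mathcal U_{i+1}=(1-t)\mathcal U_i+t\,\mathcal U_i$. These finite sets increase with $i$. Let $B$ be the ball about the origin of radius $2\operatorname{diam}M$. There is a $\tau\in(0,1]$ such that

$$r+[0,\tau e]\subset M+(L\cap B) \tag{2.3}$$

whenever $r\in\mathcal U_h$ is supported along $L$ and $e\in\mathcal D(r,L)$. Indeed, if $e$ is feasible at $p\in M\cap(r+L)$, write $r+se=(p+se)+(r-p)$. If $e\in L$, take any $p\in M\cap(r+L)$ and write $r+se=p+(r-p+se)$. Only finitely many triples $(r,L,e)$ occur.

Third, there is a $\kappa\ge1$ with $L(\operatorname{cone}\mathcal D')\cap B\subset\kappa\operatorname{conv}(\mathcal D'\cup\{0\})$ for all $\mathcal D'\subset\mathcal D$.

Put $k=m+1$, and let $W_j\in\mathbb Q^{k\times n}$ consist of the row $g_j^T$ followed by the rows of $A_j^T$. We write

$$Wd=\sum_jW_jd_j,\qquad S=\sum_jW_jM,\qquad K_j(C)=\operatorname{cone}\{e\in\mathcal D\mid W_je\in C\}.$$

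For every convex set $C\subset\mathbb R^k$ containing the origin, the choice of $\kappa$ gives

$$W_j\big(L(K_j(C))\cap B\big)\subset\kappa\,\big(C\cap(-C)\big). \tag{2.4}$$

## 3. An Approximation of the Feasible Directions

This section shows that a bounded number of blocks can produce a large multiple of every displacement which the other blocks can produce with both signs. We use three known facts.

- *Maximal volume bases.* A compact set in a finite-dimensional space contains a basis of its span in which all its points have coordinates in $[-1,1]$. One maximizes the absolute determinant and applies Cramer's rule.
- *Colourful Carathéodory theorem* (Bárány (1982)). If a point of $\mathbb R^k$ lies in the convex hull of each of $k+1$ sets, then it lies in the convex hull of $k+1$ points, one from each set.
- *Shapley–Folkman lemma* (Starr (1969)). Every point of $\sum_j\operatorname{conv}U_j\subset\mathbb R^k$ is a sum of points $u_j\in\operatorname{conv}U_j$, all but at most $k$ of which lie in $U_j$.

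Our use of maximal volume follows the quantitative Helly theory begun by Bárány, Katchalski and Pach (1982).

**Lemma 3.1.** *For every $\Lambda>0$ there is an integer $\gamma(k,\Lambda)$ with the following property. Let $Y_j\subset\mathbb R^k$, $j\in I$, be finitely many finite sets containing the origin. Then there exist a set $G\subset I$ with $|G|\le\gamma(k,\Lambda)$, vectors $v_j\in Y_j$ for $j\in G$, a compact convex set $Z=-Z$, and an intersection $C\ni0$ of $k$ closed half-spaces, such that*

$$Y_j\subset C\ \ (j\in I\setminus G),\qquad C\cap(-C)\subset Z,\qquad \Lambda Z\subset\sum_{j\in G}[0,v_j]. \tag{3.1}$$

*Proof.* For $I'\subset I$ put

$$D(I')=\operatorname{conv}\Big(\{0\}\cup\bigcup_{j\in I'}Y_j\Big),\qquad Z(I')=D(I')\cap(-D(I')).$$

Take a maximal volume basis of $Z(I')$ and apply Carathéodory's theorem to its vectors and their negatives. This gives a *group* $I''\subset I'$ of at most $2k(k+1)$ indices with $Z(I')\subset kD(I'')$.

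Starting from $I$, remove such a group $2k^3(k+1)\lceil\Lambda\rceil$ times in succession. Let $G$ be the union of the groups, and put $Z'=Z(I\setminus G)$ and $Z=kZ'$. The sets $Z(\cdot)$ decrease during this process, so every group satisfies $Z'/k\subset D(I'')$.

We prove the last inclusion of (3.1). It is trivial if $Z'=\{0\}$. Otherwise no group is empty. Let $z_1,\dots,z_l$ be a maximal volume basis of $Z'$. By the colourful theorem, any $k+1$ groups supply one vector each so that $z_i/k$ is in their convex hull. The sum of the corresponding segments $[0,v_j]$ contains $[0,z_i/k]$. The same holds for $-z_i$.

Thus $2k(k+1)$ groups supply segments whose sum contains

$$\frac1k\sum_{i=1}^l[-z_i,z_i]\supset \frac1kZ'.$$

All the groups together give $k\lceil\Lambda\rceil Z'\supset\Lambda Z$. Each index is used at most once, and we put $v_j=0$ for unused indices.

To construct $C$, describe the polytope $D(I\setminus G)$ by finitely many inequalities of the forms $\psi(z)\le0$ and $\phi(z)\le1$. Let $U$ be the common kernel of the functions $\psi$. Then

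$$Z'=\{z\in U\mid |\phi(z)|\le1\text{ for all }\phi\}.$$

Since $Z'$ is bounded, the restrictions $\phi|_U$ span the dual of $U$. Keep $k-\dim U$ of the functions $\psi$ which define $U$, and $\dim U$ of the functions $\phi$ whose restrictions form a maximal volume basis. Their $k$ inequalities define a set $C\supset D(I\setminus G)$ with $C\cap(-C)\subset kZ'$. ∎

## 4. Relations Between Approximate and Exact Solutions

A *box* is a product $X=\prod_jX_j$ of nonempty subsets of $\mathcal V$. A *selector* is a rule which returns a point of any given box. In Section 5 it will return an approximate solution. Here it is arbitrary.

We describe a branching procedure with levels $i=0,\dots,h$. Each level owns $n+1$ consecutive stages, numbered $s=1,\dots,H$ overall, where $H=(h+1)(n+1)$. Define constants backwards by

$$\Lambda_H=(k+1)\kappa,\qquad \gamma_s=\gamma(k,\Lambda_s/\tau),\qquad \Lambda_{s-1}=\kappa\gamma_s. \tag{4.1}$$

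A branch carries maps $R_j^i:\mathcal V\to\mathcal U_i$. It starts with $R_j^0(q)=q$ and $L_j^0=\{0\}$.

**Procedure 4.1.** At level $i$, perform the following steps, trying all choices in a) and b).

a) For each stage $s$ of the level, choose an intersection $C_s$ of $k$ closed half-spaces. Put $L_j^s=L(K_j(C_s))$.

b) Choose a set $G$ of at most $\gamma_1+\dots+\gamma_H$ indices, and a singleton $X_j\subset\mathcal V$ for each $j\in G$.

c) For each $j\notin G$, take the first stage $s$ of the level with $L_j^s=L_j^{s-1}$, and put
$$X_j=\{q\in\mathcal V\mid K_j(C_s)\text{ traps }R_j^i(q)\}.$$
Abandon the branch if there is no such stage or if $X_j$ is empty.

d) Let $y^i$ be the selector's answer for $\prod_jX_j$. If $i=h$, output $y^h$. Otherwise go to the next level with
$$R_j^{i+1}(q)=(1-t)R_j^i(q)+tR_j^i(y_j^i). \tag{4.2}$$

In step a), only the intersection of $C_s$ with the $N|\mathcal D|$ points $W_je$ matters. Half-spaces in fixed dimension cut a finite set in polynomially many ways, and these can be listed in polynomial time. Trapping is read from a finite table. Hence the procedure takes polynomial time apart from the selector. Its numbers of selector calls and outputs are bounded by a polynomial in $N$ which does not depend on the selector.

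For $x,y\in\mathcal V^N$ define

$$P(y-x)=\operatorname{conv}\{\pm W_j(y_j-x_j)\mid j=1,\dots,N\}.$$

**Theorem 4.1.** *For every $x\in\mathcal V^N$, Procedure 4.1 has a completed branch, all of whose boxes contain $x$, such that*

$$Wr+P(y^h-x)\subset S \tag{4.3}$$

*for some $r\in\operatorname{conv}\{x,y^0,\dots,y^{h-1}\}$.*

*Proof.* We construct the branch together with disjoint index sets $G_1,\dots,G_H$. Call $j$ *active* at stage $s$ if $j\notin G_1\cup\dots\cup G_{s-1}$. During level $i$ write $r_j=R_j^i(x_j)$. We maintain the condition

$$r_j\text{ is supported along }L_j^{s-1}\text{ for every }j\text{ active at stage }s. \tag{4.4}$$

It holds at the start because $x_j\in M$.

At stage $s$, apply Lemma 3.1 with parameter $\Lambda_s/\tau$ to the sets $Y_j=W_j\mathcal D(r_j,L_j^{s-1})$ of the active indices. We obtain $G_s$, $C_s$, $Z_s$ and vectors $v_j$. For active $j\notin G_s$,

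$$\mathcal D(r_j,L_j^{s-1})\subset K_j(C_s).$$

The left side contains the symmetric spanning set $\mathcal D\cap L_j^{s-1}$ of $L_j^{s-1}$. Therefore $L_j^{s-1}\subset L_j^s$, and (4.4) persists within the level. If $L_j^{s-1}=L_j^s$, then $K_j(C_s)$ traps $r_j$.

In step b), let $G$ be the union of all sets $G_s$ constructed so far, and put $X_j=\{x_j\}$ on $G$. For $j\notin G$, at most $n$ of the $n+1$ inclusions of the level are strict. So step c) succeeds, and $x_j\in X_j$.

Now consider the update (4.2). For $j\in G$ we have $y_j^i=x_j$, so $r_j$ never changes again. For $j\notin G$, one cone traps both $R_j^i(x_j)$ and $R_j^i(y_j^i)$. By Lemma 2.1, the new $r_j$ is supported along its lineality space, and hence along the last subspace of the level. Thus (4.4) holds at the next level, and the branch is completed.

From now on $r_j=R_j^h(x_j)$ and $G=G_1\cup\dots\cup G_H$. By induction on (4.2), $r$ is a convex combination of $x,y^0,\dots,y^{h-1}$, and

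$$R_j^h(y_j^h)-R_j^h(x_j)=(1-t)^h(y_j^h-x_j).$$

For $j\notin G$, (2.2) gives $y_j^h-x_j\in L_j^H$. For $j\in G$ this difference is zero. By (2.4) and (3.1),

$$P(y^h-x)\subset\kappa Z_H. \tag{4.5}$$

It remains to prove that $Wr+\kappa Z_H\subset S$. Put $Z_0=\{0\}$. For $j\in G_s$, (2.3) and (2.4) give

$$W_jr_j+[0,\tau v_j]\subset W_jM+\kappa Z_{s-1}.$$

Adding these inclusions and using (3.1) and (4.1), we find

$$\sum_{j\in G_s}W_jr_j+\Lambda_sZ_s\subset\sum_{j\in G_s}W_jM+\Lambda_{s-1}Z_{s-1}.$$

Applying this successively for $s=H,H-1,\dots,1$ yields

$$\sum_{j\in G}W_jr_j+(k+1)\kappa Z_H\subset\sum_{j\in G}W_jM. \tag{4.6}$$

For $j\notin G$, the point $W_jr_j$ lies in the convex hull of $U_j=W_j(M\cap(r_j+L_j^H))$. By (2.4), any two points of that hull differ by an element of $\kappa Z_H$. The Shapley–Folkman lemma therefore gives $u_j\in U_j$ with

$$\sum_{j\notin G}(W_jr_j-u_j)\in k\kappa Z_H.$$

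Together with (4.6), this shows $Wr+\kappa Z_H\subset S$. Now (4.3) follows from (4.5). ∎

## 5. A Polynomial Algorithm

We use the following results from Basu, Pollack and Roy (2006). For a fixed total number of variables, quantifiers can be eliminated in polynomial time from a first order formula over the reals with rational coefficients. In particular, the resulting polynomials have polynomially bounded degrees and bit sizes. An exact algebraic point of a nonempty set so defined can also be found in polynomial time.

We say that $W$ is in *general position* if any $k$ vectors $W_je_j$, with distinct indices $j$ and $e_j\in\mathcal D\setminus\{0\}$, are linearly independent. We first treat solutions whose blocks are all vertices.

**Theorem 5.1.** *Let $W$ be in general position. Let $f:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ be a closed convex function, given by a first order formula in a fixed number of variables, such that*

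$$f(z_1-\lambda,z_2,\dots,z_k)=f(z)-\lambda\qquad(\lambda\in\mathbb R). \tag{5.1}$$

*Then one can compute in polynomial time a list containing every $x^*\in\mathcal V^N$ which minimizes $f(Wd)$ over $M^N$ with a finite value.*

*Proof.* A *test function* is a row of the inverse of a nonsingular $k\times k$ matrix whose columns have the form $W_je$ with $e\in\mathcal D$. A *frame* is a linearly independent $k$-tuple $(\phi_1,\dots,\phi_k)$ of test functions. The number $F$ of frames is polynomial in $N$. Put $\eta=1/(2k^2)$, and associate with a frame the parallelepiped

$$Q=\{z\mid|\phi_i(z)|\le1,\ i=1,\dots,k\}.$$

*The selector.* A frame and a pool $\mathcal Y\subset\mathcal V^N$ determine a selector as follows. Given a box $X$, consider for each $(u^1,\dots,u^k)\in\mathcal Y^k$ the set of $x\in X$ with

$$|\phi_i(W_j(x_j-u_j^i))|\le1\qquad\text{for all }i,j. \tag{5.2}$$

This set is empty or a box. Round each number $\phi_i(W_j(x_j-u_j^i))$ down to a multiple of $\eta/N$, and add over $j$. The resulting $k$-vectors, and their partial sums, take polynomially many values. Dynamic programming over $j$, in the manner of Ibarra and Kim (1975), finds one representative for each value attained. Every $x\in X$ satisfying (5.2) then has a representative $y$ with $W(y-x)\in\eta Q$.

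Among the representatives for all tuples $(u^1,\dots,u^k)$, the selector returns one which minimizes

$$\min_{z\in\eta Q}f(Wy+z). \tag{5.3}$$

If there are no representatives, it returns any point of $X$.

*The algorithm.* Start with a pool consisting of one arbitrary point, and perform $F$ rounds. In each round, run Procedure 4.1 once for every frame, with the selector of that frame and of the current pool. At the end of the round add all outputs to the pool. After the last round, list all points which differ from a pool member in fewer than $k$ blocks.

The number of points added in a round is bounded independently of the size of the pool. Hence the pool has polynomial size, and the algorithm takes polynomial time.

*Correctness.* Fix a minimizer $x^*$, and put $\Gamma=\{z\mid f(z)\le f(Wx^*)\}$. This set is convex. By (5.1) and optimality,

$$\Gamma\cap\operatorname{int}S=\emptyset. \tag{5.4}$$

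Suppose that every member of the final pool differs from $x^*$ in at least $k$ blocks. Call a test function $\phi$ *valid for* $y$ if $|\phi|\le1$ on $P(y-x^*)$.

For a pool member $y$, the vectors $W_j(y_j-x_j^*)$ span $\mathbb R^k$ by general position. The coordinate functions of a maximal volume basis among them form a frame $\phi_1',\dots,\phi_k'$. These functions are valid for $y$, and

$$\Big\{z\ \Big|\ \sum_i|\phi_i'(z)|\le1\Big\}\subset P(y-x^*). \tag{5.5}$$

Let $\mu$ be the largest absolute determinant of a frame in which each function is valid for some member of the current pool. The member may differ from one function to another. We show that every round strictly increases $\mu$. This is a contradiction, since $\mu$ has at most $F$ possible values.

Take a frame $(\phi_1,\dots,\phi_k)$ attaining $\mu$, with $\phi_i$ valid for $u^i$. Then $x^*$ satisfies (5.2). Whenever a box contains $x^*$, the representative of $x^*$ has value at most $f(Wx^*)$ in (5.3). So the selector's answer $y$ satisfies $Wy\in\Gamma+\eta Q$.

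Apply Theorem 4.1 with $x=x^*$. Since $\Gamma+\eta Q$ is convex, we obtain a new pool member $y$ and a point $r$ with

$$Wr\in\Gamma+\eta Q,\qquad Wr+P(y-x^*)\subset S.$$

By (5.4), $P(y-x^*)$ cannot contain $2\eta Q$. By (5.5), there are then a point $z\in Q$ and a test function $\phi'$, valid for $y$, with

$$|\phi'(z)|>\frac1{2\eta k}=k.$$

Write $\phi'=\sum\alpha_i\phi_i$. Some $|\alpha_i|$ exceeds $1$, and replacing $\phi_i$ by $\phi'$ increases the absolute determinant. ∎

We can now remove the two extra assumptions.

*Proof of Theorem 1.1 i).* A *pattern* consists of a set $J$ of at most $k$ indices, a piece $M_j$ for each $j\in J$, and a point of $\mathcal V$ for each $j\notin J$. Restricted to a pattern, the problem has a fixed number of variables. So patterns can be solved and compared exactly in polynomial time.

If the problem is feasible, some pattern contains a global solution. Indeed, let a global solution $d$ lie in a certain product of pieces. The points $d'$ of this product with $Wd'=Wd$ form a polytope. At a vertex of that polytope, at most $k$ blocks fail to be vertices of their pieces. Otherwise $k+1$ blocks would have two-sided feasible directions, and a nontrivial combination of them would lie in the kernel of $W$.

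Assume first that $W$ is in general position. For every choice of $J$ and of the pieces $M_j$, define

$$f(z)=\min\Big\{z_1+u_1\ \Big|\ u\in\sum_{j\in J}W_jM_j,\ \ (z_2+u_2,\dots,z_k+u_k)\in\Pi\Big\}.$$

This function is closed and convex and satisfies (5.1). Apply Theorem 5.1 to the blocks outside $J$, if there are any. For the right choice, the list contains the vertex part of an optimal pattern. Hence the best of all patterns obtained is optimal.

In general, fix a rational vector $b$ with $b^Te\ne0$ for all $e\in\mathcal D\setminus\{0\}$, and put

$$W_j(\varepsilon)=W_j+\varepsilon\,(1,j,\dots,j^{k-1})^Tb^T,\qquad \Pi(\varepsilon)=\Pi+\varepsilon R\,[-1,1]^m,$$

where $R=N^k\max_{q\in\mathcal V}|b^Tq|$. Each determinant in the definition of general position is a polynomial in $\varepsilon$. Its leading coefficient is a nonzero multiple of a Vandermonde determinant.

Let $v_\beta(\varepsilon)\in\mathbb R\cup\{+\infty\}$ be the optimal value of the pattern $\beta$ in the perturbed problem. The choice of $R$ keeps every originally feasible point feasible. By compactness, $v_\beta(\varepsilon)\to v_\beta(0)$ as $\varepsilon\to0+$.

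For any two patterns, the relation $v_\beta(\varepsilon)\le v_{\beta'}(\varepsilon)$ has a formula of uniformly polynomial size in a fixed number of variables. Eliminate the quantifiers and apply Cauchy's lower bound on nonzero roots. This gives one rational $\varepsilon_0>0$ of polynomial bit size, computable from the input length alone, such that all these relations have constant truth values on $(0,\varepsilon_0]$ and general position holds there.

Compute an optimal pattern for $\varepsilon_0$. It is optimal for all smaller positive $\varepsilon$, and hence for $\varepsilon=0$. Solving the original problem on this pattern gives a global solution or proves infeasibility. ∎

## 6. Hardness Without the Chord Property

If a linear function has exactly two global minimizers on $M$, one constraint forces all blocks to choose between them, and hardness is immediate. In general only local minimizers are available. We keep the blocks near them by giving the blocks different scales.

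**Theorem 6.1.** *Let $M$ be a compact semialgebraic set defined over $\mathbb Q$ which lacks the chord property. Then, for some fixed $m$, it is NP-hard to distinguish instances of (1.2), (1.4) which are feasible from those which remain infeasible when $\xi$ is doubled. If $M$ is polyhedral, one may take $\xi=0$.*

The proof needs one lemma.

**Lemma 6.1.** *Under the assumptions of Theorem 6.1, there are an integer $l$, distinct points $p,q\in M^l$ and a linear function $a$ such that*

i) *$p$ and $q$ are strict local minimizers of $a$ on $M^l$, and $a(p)=a(q)$;*

ii) *the line through $p$ and $q$ meets $M^l$ in no other point.*

*These data can be chosen algebraic, and rational if $M$ is polyhedral.*

*Proof.* For a pair $p',q'$ of strict local minimizers of one linear function on $M$, consider the closed set

$$T(p',q')=\{s\in\mathbb R\mid(1-s)p'+sq'\in M\}.$$

Since the chord property fails, some linear function has two distinct strict local minimizers. Surround them by small disjoint closed balls. After a small generic perturbation, the function has a unique minimizer on the part of $M$ in each ball, lying in the open ball. It also has a unique global minimizer on $M$.

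We thus obtain a pair $p_1,q_1$ in which $q_1$ is a global minimizer and $p_1$ has a larger value. For some $\sigma>0$, the set $T(p_1,q_1)$ omits $(0,\sigma)$ and $(1,\infty)$. The reversed pair omits $(1-\sigma,1)$ and $(-\infty,0)$. Every $s\in[\sigma,1-\sigma]$ is omitted by some pair, and by compactness finitely many pairs suffice.

List all these pairs together with their reversals as $(p_i,q_i)$, $i=1,\dots,l$, with linear functions $a_i$. Use the same function for a pair and its reversal. Then $p=(p_i)$, $q=(q_i)$ and $a(x)=\sum a_i(x_i)$ satisfy i) and ii).

For this $l$, conditions i) and ii) are first order over $\mathbb Q$, so they have an algebraic solution by the Tarski–Seidenberg principle. If $M$ is polyhedral, the $p_i$ and $q_i$ are vertices. Strict local minimality is then an open condition on $a_i$, so $a_i$ can be taken rational. ∎

*Proof of Theorem 6.1.* Put $X=M^l$, $\alpha(x)=a(x)-a(p)$ and $\rho(x)=\operatorname{dist}(x,\{p,q\})$. Choose an affine map $\pi:\mathbb R^{nl}\to\mathbb R^{nl-1}$ vanishing exactly on the line through $p$ and $q$, and an affine function $\ell$ with $\ell(p)=0$ and $\ell(q)=1$. Take their coefficients in the field generated by the data of the lemma.

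For a small $\rho_0>0$, the function $\alpha$ is nonnegative on

$$X_0=\{x\in X\mid\|\pi(x)\|\le\rho_0\}$$

and vanishes there only at $p$ and $q$. By the Łojasiewicz inequality (Bochnak, Coste and Roy (1998), Corollary 2.6.7), there is an integer $\nu\ge1$ with

$$\rho(x)^\nu\le c_0\,\alpha(x)\qquad(x\in X_0). \tag{6.1}$$

The constants $c_0,c_1,\dots$ depend only on the objects fixed so far. Let $\theta\in(0,1/2]$ be a small rational constant, and put $\omega=\theta^{2\nu}$.

Take a subset sum instance with positive integers $w_1,\dots,w_N$ and target $w_0$. Impose on $x_1,\dots,x_N\in X$ the $m=nl+2$ equations

$$\sum_j\theta^j\pi(x_j)=0,\qquad\sum_j\omega^j\alpha(x_j)=0,\qquad\sum_jj\,\omega^j\alpha(x_j)=0,\qquad\sum_jw_j\ell(x_j)=w_0. \tag{6.2}$$

A solution of the subset sum instance gives a solution of (6.2) with all $x_j\in\{p,q\}$.

Conversely, suppose that the residual of (6.2) has norm at most $\varepsilon\le\omega^{N+1}/(N+1)$. We claim that all $x_j$ lie in $X_0$. If not, let $i$ be the first index with $x_i\notin X_0$. Subtract the third equation from $i$ times the second. The term with $j=i$ cancels, and we get

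$$\sum_{j<i}(i-j)\omega^j\alpha(x_j)\le\sum_{j>i}(j-i)\omega^j|\alpha(x_j)|+(N+1)\varepsilon\le c_1\omega^{i+1}.$$

Every term on the left is nonnegative. By (6.1),

$$\|\pi(x_j)\|\le c_2\rho(x_j)\le c_3\theta^{2(i+1-j)}\qquad(j<i).$$

The first equation of (6.2) now gives

$$\theta^i\rho_0\le c_3\sum_{j<i}\theta^{2i+2-j}+c_4\sum_{j>i}\theta^j+\varepsilon\le c_5\theta^{i+1}.$$

This is false if $\theta<\rho_0/c_5$, which proves the claim.

All $\alpha(x_j)$ are therefore nonnegative. The second equation and (6.1) give $\rho(x_j)^\nu\le c_0\varepsilon\omega^{-N}$. Hence some $\varepsilon$ of polynomial bit size forces every $\ell(x_j)$ to be within $1/(4\sum_{j\ge1}w_j)$ of $\{0,1\}$. Rounding in the last equation then solves the subset sum instance.

In the polyhedral case, (6.2) is a rational system of the form (1.4) with $\xi=0$ and $lN$ blocks. In general, approximate its algebraic coefficients by rationals so that the residual changes by at most $\varepsilon/3$ on $X^N$, and take $\xi=\varepsilon/3$. This takes polynomial time. Since subset sum is NP-hard (Karp (1972)), the theorem follows, and with it Theorem 1.1 ii). ∎

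## 7. Further Study of the Chord Property

For polyhedral $M$ the criterion is a finite test. The strict local minimizers of a linear function depend only on its signs on $\mathcal D$, and each set $T(p,q)$ is a finite union of closed intervals with rational ends.

Below, *tractable* means polynomially solvable for every fixed $m$, and *hard* means NP-hard for some fixed $m$. All parameters are fixed rationals.

**Corollary 7.1.** *Let $M=[0,\alpha]\cup[\beta,1]$ with $0\le\alpha<\beta\le1$. The problem is tractable if*

$$\beta-\alpha\le\min\{\alpha,\,1-\beta\},$$

*and hard otherwise.*

*Proof.* The relevant pairs are $\{0,\beta\}$ and $\{\alpha,1\}$, in both orders. With $t'=\max\{t,1-t\}$, condition (1.5) reads $t'\beta\le\alpha$ and $t'(1-\alpha)\le1-\beta$. The best choice is $t=1/2$. ∎

An affine change of variable gives the threshold $\delta=\Delta/3$ of Section 1. The case $\alpha=0$ shows that semicontinuous variables are hard for every fixed positive lower bound, however small.

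**Corollary 7.2.** *Let $M=\{0\}\cup\{d\in\mathbb R^n\mid\delta\le\|d\|_\infty\le\Delta\}$ with $0<\delta<\Delta$. For $n=1$ the problem is hard. For $n\ge2$ it is tractable if $\delta\le\Delta/2$, and hard otherwise.*

*Proof.* For $n=1$, the pair $0,\delta$ has no interior chord point in $M$. Let $n\ge2$. Every point of $M$ other than the origin and the vertices of the outer cube is the midpoint of a nondegenerate segment in $M$. A linear function has at most one such vertex as a strict local minimizer. So the relevant pairs consist of the origin and a vertex, and (1.5) reads $\min\{t,1-t\}\Delta\ge\delta$. ∎

The tractable cases cannot be explained by a short list of Lagrangian solutions corrected in a few blocks. Take $M=[0,1]\cup[2,3]$, any $x\in\{0,2\}^N$, and the two constraints

$$\sum_j10^{-j}(d_j-x_j)=0,\qquad\sum_jj\,10^{-j}(d_j-x_j)=0.$$

Suppose $i$ is the first index with $|d_i-x_i|\ge1$. The earlier differences are nonnegative, and the elimination used in Section 6 gives $1\le0.3/0.81+0.3/0.9$, which is false. Thus all differences are nonnegative, and $d=x$. For one constraint matrix, each of these $2^N$ points is therefore the only feasible point for some right-hand side.

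Theorem 6.1 shows that, unless P = NP, the chord property is necessary for tractability of curved blocks as well. Whether it is sufficient there, with a running time polynomial in the input size and the number of correct digits, remains open. Our algorithm depends on the finiteness of $\mathcal V$ and on the convexity of the pieces.

## References

[1] W. Ai, S. Zhang, Strong duality for the CDT subproblem: a necessary and sufficient condition, *SIAM J. Optim.*, **19** (2009), 1735-1756.

[2] J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, *Math. Oper. Res.*, **1** (1976), 225-245.

[3] I. Bárány, A generalization of Carathéodory's theorem, *Discrete Math.*, **40** (1982), 141-152.

[4] I. Bárány, M. Katchalski, J. Pach, Quantitative Helly-type theorems, *Proc. Amer. Math. Soc.*, **86** (1982), 109-114.

[5] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

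[6] D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.*, **26** (2016), 488-498.

[7] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[8] M. Bodirsky, P. Jonsson, T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints, *Log. Methods Comput. Sci.*, **8**:4 (2012).

[9] C. Brand, M. Koutecký, A. Lassota, S. Ordyniak, Sometimes, convex separable optimization is much harder than linear optimization, and other surprises, arXiv:2111.08048, 2021.

[10] V. Chandrasekaran, T. Duff, J.I. Rodriguez, K. Shu, Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112, 2025.

[11] X.D. Chen, Y.X. Yuan, On maxima of dual function of the CDT subproblem, *J. Comp. Math.*, **19** (2001), 113-124.

[12] R. Diao, Y.-F. Liu, Y.-H. Dai, A new fully polynomial time approximation scheme for the interval subset sum problem, *J. Global Optim.*, **68** (2017), 749-775.

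[13] B. Dubois-Taine, A. d'Aspremont, Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints, arXiv:2406.18282, 2024.

[14] O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, *J. ACM*, **22** (1975), 463-468.

[15] R.M. Karp, Reducibility among combinatorial problems, in: R.E. Miller and J.W. Thatcher, eds., Complexity of Computer Computations, Plenum, New York, 1972, 85-103.

[16] R.M. Starr, Quasi-equilibria in markets with non-convex preferences, *Econometrica*, **37** (1969), 25-38.

[17] M. Udell, S. Boyd, Bounding duality gap for separable problems with linear constraints, *Comput. Optim. Appl.*, **64** (2016), 355-378.
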